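# Two intervals suffice for universally consistent prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an estimate of the shortest prediction interval should itself be an interval. We construct a prediction set of at most two intervals with the following properties, for every distribution of the feature vector and the response. It has the prescribed coverage probability for each sample size. Its excess length over the optimal interval tends to zero almost surely. Its conditional coverage probability is asymptotically at least the prescribed level, almost surely, wherever the optimal interval is not a single point. No density, continuity or uniqueness of quantiles is assumed. Neither the second interval nor the exception of single points can be dropped, and for the exceptional case we find the exact worst-case loss of conditional coverage.

AMS Classification: 62G08, 62G15, 62G20.

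Key words and phrases: prediction interval, conditional coverage probability, excess length, strong universal consistency, partitioning estimate, atoms

## 1 Introduction

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d. pairs in $\mathbb R^d\times\mathbb R$. Denote by $\mu$ the distribution of $X$, and by $Q_x$ the conditional distribution of $Y$ given $X=x$. From the data $\mathcal D_n=\{(X_i,Y_i):i\le n\}$ one builds a set $C_n(x)\subset\mathbb R$. Its conditional coverage probability is
$$\mathbb P\{Y\in C_n(X)\mid \mathcal D_n,X=x\}=Q_x(C_n(x)),$$
and its length is the Lebesgue measure $|C_n(x)|$.

Fix $0<\alpha<1$ and write $\beta=1-\alpha$. Put
$$\Delta(Q,\gamma)=\inf\{|I|: I\text{ is a compact interval},\ Q(I)\ge\gamma\},\qquad \Delta^*(x)=\Delta(Q_x,\beta).$$
If $p(x)=\max_yQ_x(\{y\})$ denotes the largest point mass, then $\Delta^*(x)>0$ if and only if $p(x)<\beta$.

Györfi and Walk [7] take the shortest interval that contains slightly less than the fraction $\beta$ of the responses of the $k$ nearest neighbors. They prove that the excess length $(|C_n(x)|-\Delta^*(x))^+$ tends to zero under a Lipschitz condition or under uniqueness of quantiles. They leave open whether some estimate achieves this without conditions.

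We keep their benchmark, the optimal interval, and ask how many intervals the *estimate* needs in order to match it. The answer is two:

- An estimate made of at most two intervals is strongly universally consistent in length, and also in conditional coverage on $\{x:\Delta^*(x)>0\}$.
- No interval estimate has both properties.
- If $p(x)\equiv p>\beta$, then no estimate of any shape has both properties. The smallest worst-case asymptotic loss of coverage is exactly $\beta(1-\beta/p)$.

There are two obstacles. First, $\gamma\mapsto\Delta(Q_x,\gamma)$ may jump at $\beta$. Lowering the level avoids the jump only if one knows the size of the bias.

Second, an atom of $Q_x$ may move with $x$. A local sample then shows a narrow cluster in place of the atom, and a short interval trims this cluster. The values of $x$ whose atom was trimmed off lose a fixed amount of coverage. In this situation, local averaging estimates of the conditional distribution function need not converge uniformly in $y$, as $Y=X$ shows. The coverage result in [7] uses such uniform convergence, so it should be read for continuous conditional distribution functions.

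The closest later work is by Gao et al. [5]. They compare a union of $m$ intervals with the best such union at a *larger* level $\beta+\varepsilon$, and their conditional result assumes a uniformly accurate estimate of the conditional distribution function. These two provisions exclude the two obstacles above. A slack in the level is also used by Scott and Nowak [13].

Under regularity conditions, conditional coverage and optimal size were studied by Polonik and Yao [12], Lei and Wasserman [9], Chernozhukov, Wüthrich and Zhu [2] and Ohn [11]. Vovk [15] obtained universally consistent predictive distributions in the sense of weak convergence, which controls neither jumps nor atoms. Gao et al. [6] showed that leaving the benchmark class helps in high dimension, for computational reasons. For the impossibility of non-asymptotic conditional coverage see Vovk [14] and Barber et al. [1].

## 2 Estimate the confidence set

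We first describe the construction without features. For a compact set $B$, let $B^r$ be its closed $r$-neighborhood. Let $\nu$ be an empirical distribution on $\mathbb R$, let $0<t<\alpha$, and put
$$b=\beta+t,\qquad R=\Delta\Big(\nu,\frac{1+b}2\Big),\qquad K=4+\frac{2R}{1-b}.$$
For a compact interval $I$, define
$$\Psi(I)=|I|\Big(1-\frac{(\nu(I)-b)^+}{10}\Big)+K\,(b-\nu(I))^+ .$$
Missing mass is penalized and surplus mass is rewarded. Trading mass against length in this way goes back to the excess mass method of Hartigan [8]. Here the two prices are chosen so that one extra interval can realize either of them.

Let $A=[u,v]$ minimize $\Psi$, and write $\ell=v-u$. It is enough to search among intervals whose end points are data points. All ties are broken by taking the leftmost choice.

*Case 1: $D=b-\nu(A)>0$. We add an interval.* Take an interval of length $R$ and $\nu$-mass at least $(1+b)/2$. Divide it into $\lfloor 1+(1-b)/(2D)\rfloor$ closed pieces of equal length, and let $J$ be the piece maximizing $\nu(J\setminus A)$. Put $B=A\cup J$ and $r=D$.

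*Case 2: $S=\nu(A)-b\ge0$. We cut a hole.* Put $r=S\ell/40$. If $r=0$, let $B=A$. Otherwise choose $z$ in the closed middle half of $A$ such that
$$\nu([z-s,z+s])\le 10s/\ell\quad\text{for all }s>0,\tag{1}$$
and let $B=A\setminus(z-4r,z+4r)$. Such a point exists by Lemma 1 below.

In both cases the estimate is
$$C(\nu,t)=B^r,$$
which is a union of at most two compact intervals.

**Theorem 1.** *Let $\nu_n$ be the empirical distribution of $n$ i.i.d. observations from an arbitrary distribution $Q$. Let $0<t\le\alpha/4$ and $C_n=C(\nu_n,t)$. With probability at least $1-2e^{-nt^2/8}$,*
$$Q(C_n)\ge\beta\qquad\text{and}\qquad |C_n|\le\Delta(Q,\beta)+\Big(6+\frac4\alpha\,\Delta(Q,1-\alpha/4)\Big)t .$$

All proofs are given in Section 5. Theorem 1 has no analogue for one interval. To see this, let $Q_w$ be the mixture of the uniform distributions on $[0,1]$ and on $[3,3+2/\beta]$, with weights $w$ and $1-w$. For $w<\beta$, every interval of mass at least $\beta$ has length at least 2. Suppose an interval estimate has coverage at least $\beta$ with probability at least $1-\delta$, for every distribution. Letting $w\uparrow\beta$ shows that under $Q_\beta$ its length is at least 2 with probability at least $1-\delta$, for each $n$. However, $\Delta(Q_\beta,\beta)\le1$.

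## 3 Estimate the prediction set

Partition $\mathbb R^d$ into half-open dyadic cubes of side $2^{-j}$, and let $V_j(x)$ be the cube containing $x$. Choose positive integers $j_n$ and put $h_n=2^{-j_n}$. Let $N_n(x)$ be the number of $i\le n$ with $X_i\in V_{j_n}(x)$, and let $\nu_{n,x}$ be the empirical distribution of the corresponding $Y_i$. For an empty cube, $\nu_{n,x}$ is arbitrary. With $t_n(x)=6/\sqrt{N_n(x)}$, define
$$C_n(x)=C(\nu_{n,x},t_n(x))\ \text{ if }t_n(x)<\alpha,\qquad C_n(x)=\mathbb R\ \text{ otherwise.}$$
For this or any other estimate, the mean coverage deficit is
$$L_n=\mathbb E\{(\beta-Q_X(C_n(X)))^+\}.$$
The following theorem is the main result.

**Theorem 2.** *Let $h_n\to0$ and $nh_n^d/(\ln n)^5\to\infty$. Then the following hold for every distribution of $(X,Y)$.*

*(i) For every $n$ and every cube $V$ of the $j_n$-th partition with $\mu(V)>0$,*
$$\mathbb P\{Y\in C_n(X)\mid X\in V\}\ge\beta .$$

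*(ii) For $\mu$-almost all $x$,*
$$\lim_{n\to\infty}\,(|C_n(x)|-\Delta^*(x))^+=0\quad a.s.$$

*(iii) For $\mu$-almost all $x$ with $\Delta^*(x)>0$,*
$$\liminf_{n\to\infty}Q_x(C_n(x))\ge\beta\quad a.s.$$

*(iv) With the convention $(1-\beta/0)^+=0$,*
$$\limsup_{n\to\infty}L_n\le\beta\,\mathbb E\{(1-\beta/p(X))^+\}.$$

Property (i) is the local validity of [9]. The difficult part is (iii). The optimal interval may end at a moving atom and be of minimal length even among all Borel sets. Then there is no spare length for a fixed safety margin, and the estimated end point must eventually stay on the correct side of the atom. We prove that it does by a martingale argument (Lemma 2).

The condition $\Delta^*(x)>0$ disappears if lengths below a fixed tolerance are accepted.

**Corollary 1.** *Fix $\eta>0$, and let $\tilde C_n(x)$ be the closed neighborhood of $C_n(x)$ of radius $(\eta-|C_n(x)|)^+/4$. Under the conditions of Theorem 2, for every distribution and $\mu$-almost all $x$,*
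$$\liminf_nQ_x(\tilde C_n(x))\ge\beta\quad\text{and}\quad\limsup_n|\tilde C_n(x)|\le\max\{\Delta^*(x),\eta\}\qquad a.s.$$

The construction also applies to the nearest neighbor sample of [7].

**Corollary 2.** *Let $\mu$ have a density, and let $k_n/\ln n\to\infty$, $k_n/n\to0$ and $0<t_n\to0$. Let $\nu'_{n,x}$ be the empirical distribution of the responses of the $k_n$ nearest neighbors of $x$. Then $C(\nu'_{n,x},t_n)$ satisfies (ii). It satisfies (iii) at $\mu$-almost all $x$ for which $Q_x$ has no atoms.*

For a rate of convergence we use a distance that tolerates moving atoms.

**Definition 1.** *Let $\rho(Q,Q')$ be the infimum of those $\varepsilon>0$ for which*
$$Q(G)\le Q'(G^\varepsilon)+\varepsilon\quad\text{and}\quad Q'(G)\le Q(G^\varepsilon)+\varepsilon$$
*whenever $G$ is a union of at most two compact intervals.*

This distance satisfies the triangle inequality. It is at most the Prokhorov distance, and at most four times the supremum distance of the distribution functions.

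**Theorem 3.** *Let $X\in[0,1)^d$. Assume that there are $\Lambda<\infty$ and $0<c<\beta$ such that, for all $x,x'\in[0,1)^d$,*
$$\rho(Q_x,Q_{x'})\le\Lambda\|x-x'\|,\qquad\Delta(Q_x,\beta-c)\ge c,\qquad\Delta(Q_x,1-\alpha/4)\le1/c .$$
*Then*
$$L_n+\mathbb E\big\{\min\{1,(|C_n(X)|-\Delta^*(X))^+\}\big\}=O\big(h_n+(nh_n^d)^{-1/2}\big).$$

For $h_n\asymp n^{-1/(d+2)}$, both errors are $O(n^{-1/(d+2)})$, which is the coverage rate of [7] without its logarithm. The conditions hold if $Y=f(X)+Z$, where $f$ is Lipschitz and $Z$ is any independent noise whose atoms have mass less than $\beta$. For discrete $Z$, the conditional distribution function is then in general discontinuous in $x$.

We do not know whether (iii) holds for the nearest neighbor version in the presence of atoms.

## 4 Lower bounds

In this section $C_n$ is an arbitrary estimate with Borel values, such that the event $\{y\in C_n(x)\}$ is jointly measurable in $x$, $y$ and the data. Call it *length consistent* if $(|C_n(X)|-\Delta^*(X))^+\to0$ in probability whenever $(X,Y)$ has a bounded density with compact support.

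A *location model* is a distribution of the form $Y=f(X)+Z$, where $X$ is uniform on $[0,1]^d$, $f$ is continuous, and $Z$ is bounded and independent of $X$.

**Theorem 4.** *Let $C_n$ be length consistent.*

*(i) For every $\beta<p\le1$ there is a location model with $p(x)\equiv p$ and*
$$\limsup_nL_n\ge\beta(1-\beta/p).$$

*(ii) If the values of $C_n$ are intervals, then for every $0<q\le\min\{2\alpha,2\beta/3\}$ there is a location model with $p(x)\equiv q$ and*
$$\limsup_nL_n\ge q/8 .$$

By (i), the constant in Theorem 2(iv) is exact for each $p$, so sets more complicated than two intervals gain nothing in the worst case. By (ii), one interval loses a fixed amount of coverage however small the atoms are. In particular, the problem in [7] has a negative answer for intervals when conditional coverage is also required.

## 5 Proofs

We use Massart's form [10] of the Dvoretzky–Kiefer–Wolfowitz inequality. If $\xi$ is the supremum distance between a distribution function and its empirical version from $N$ i.i.d. observations, then
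$$\mathbb P\{\xi>s\}\le2e^{-2Ns^2},\qquad\text{and hence}\qquad\mathbb E\,\xi\le\sqrt{\pi/(2N)}.\tag{2}$$

**Lemma 1.** *The set $C=C(\nu,t)$ is well defined and has the following properties.*

*(a) $\nu(B)\ge b$, $\ \nu(A\cap C)\ge\min\{b,\nu(A)\}$ and $|C|\le\Psi(A)$.*

*(b) If $\ell>0$, then $\nu((v,v+s])$ and $\nu([u-s,u))$ are at most $(1+10/\ell)s$ for all $s>0$.*

*Moreover, let $Q$ be a distribution and let $\varepsilon>\rho(\nu,Q)$.*

*(c) $\Psi(A)\le\Delta(Q,\beta)+2\varepsilon+K(t+\varepsilon)$.*

*(d) If $r\ge\varepsilon$, then $Q(C)\ge\beta-\varepsilon$.*

*(e) If $r<\varepsilon$, then $Q(A^\varepsilon)\ge\beta-2\varepsilon$. If in addition $\ell>0$, then $Q(A\setminus C)\le(1+50/\ell)\varepsilon$.*

*Proof.* The Hardy–Littlewood inequality on the line states that
$$\Big|\Big\{z:\sup_{s>0}\frac{\nu([z-s,z+s])}{2s}>\tau\Big\}\Big|\le\frac2\tau .$$
With $\tau=5/\ell$, it shows that (1) fails on a set of measure at most $2\ell/5<\ell/2$. The points satisfying (1) form a closed set, so the middle half of $A$ contains a leftmost one.

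(a) In Case 1, the divided interval has mass at least $D+(1-b)/2$ outside $A$. The number of pieces lies between $(1-b)/(2D)$ and $1+(1-b)/(2D)$. Therefore $\nu(J\setminus A)\ge D$ and $|J|\le2RD/(1-b)$. This gives $\nu(B)\ge b$ and
$$|C|\le\ell+\frac{2RD}{1-b}+4D=\Psi(A).$$

In Case 2 with $r>0$, the hole lies in $A$ because $4r\le\ell/10$. By (1) its mass is at most $40r/\ell=S$. Thus $\nu(B)\ge b$ and $|C|\le\ell-8r+4r=\Psi(A)$. The case $r=0$ is immediate.

Finally, $A\cap C$ equals $A$ in Case 1 and contains $B$ in Case 2.

(b) Write $\Psi(I)=\psi(|I|,\nu(I))$. The function $\psi$ has slope at most 1 in its first argument, and $\psi(\ell,\cdot)$ has slope at most $-\min\{K,\ell/10\}$. Put $g=\nu((v,v+s])$. Since $A$ is a minimizer,
$$0\le\psi(\ell+s,\nu(A)+g)-\psi(\ell,\nu(A))\le s-g\min\{K,\ell/10\}.$$
As $K\ge1$, this is the claim for $v$. The argument for $u$ is the same.

(c) If $I$ is a compact interval with $Q(I)\ge\beta$, then $\nu(I^\varepsilon)\ge\beta-\varepsilon$. Hence $\Psi(A)\le\Psi(I^\varepsilon)\le|I|+2\varepsilon+K(t+\varepsilon)$.

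(d) Here $Q(C)\ge Q(B^\varepsilon)\ge\nu(B)-\varepsilon$.

(e) In both cases $\nu(A)\ge b-r\ge\beta-\varepsilon$, which gives the first claim. The set $A\setminus C$ is empty or contained in $[z-4\varepsilon,z+4\varepsilon]$. In the latter case, (1) gives
$$Q(A\setminus C)\le\nu([z-5\varepsilon,z+5\varepsilon])+\varepsilon\le50\varepsilon/\ell+\varepsilon.\qquad\square$$

*Proof of Theorem 1.* By (2), with the stated probability we have $|\nu_n(I)-Q(I)|\le t/2$ for all intervals $I$. We work on this event. Lemma 1(a) gives $Q(C_n)\ge b-t=\beta$.

Since $1-\alpha/4-t/2\ge(1+b)/2$ and $1-b\ge3\alpha/4$, we have
$$K\le4+\frac8{3\alpha}\Delta(Q,1-\alpha/4).$$
Every compact interval $I$ with $Q(I)\ge\beta$ satisfies $|C_n|\le\Psi(I)\le|I|+3Kt/2$, and the result follows. $\square$

Let $\mathcal F_j$ be the $\sigma$-algebra generated by $V_j(X)$, and let $Q_{j,x}$ be the distribution of $Y$ given $X\in V_j(x)$. The $\mathcal F_j$ increase to $\sigma(X)$. The next lemma says that an end point with little mass just beyond it cannot keep falling slightly short of an atom.

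**Lemma 2.** *For $\mu$-almost all $x$ the following holds. For every integer $M\ge1$ and every atom $y$ of $Q_x$, there is an $\eta>0$ such that, for all large $j$, no point $e\in[y-\eta,y)$ satisfies*
$$Q_{j,x}((e,e+s])\le Ms+j^{-2}\quad\text{for all }s>0.\tag{3}$$
*The same is true for $e\in(y,y+\eta]$, with $[e-s,e)$ in place of $(e,e+s]$.*

*Proof.* Fix $M$ and rationals $a<a'$. Let $e_j(x)$ be the infimum of the points $e\in[a,a']$ satisfying (3), with $e_j(x)=a'$ if there is none. Then $e_j=e_j(X)$ is $\mathcal F_j$-measurable. Approximating the infimum from the right gives
$$Q_{j,X}((e_j,w])\le M(w-e_j)+j^{-2}\qquad\text{for } e_j<w\le a'.$$

Fix $i\ge1$. Put $m_{i-1}=a'$, and for $j\ge i$ consider the running minima $m_j=\min\{e_i,\dots,e_j\}$. The interval $(m_j,m_{j-1}]$ has $\mathcal F_j$-measurable end points. If it is not empty, its left end point is $e_j$. Therefore
$$\mathbb P\{m_j<Y\le m_{j-1}\mid\mathcal F_j\}\le M(m_{j-1}-m_j)+j^{-2}.$$
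Condition on $\mathcal F_i$ and sum over $j\ge i$. The differences telescope, and we obtain
$$\mathbb P\Big\{\inf_{j\ge i}e_j<Y\le a'\,\Big|\,\mathcal F_i\Big\}\le M(a'-a)+\sum_{j\ge i}j^{-2}.$$

For every $i$, the event on the left contains
$$H=\{Y\le a',\ e_j<Y\text{ for infinitely many }j\}.$$
Letting $i\to\infty$, the martingale convergence theorem yields $\mathbb P\{H\mid X\}\le M(a'-a)$ a.s. In other words, for $\mu$-almost all $x$, simultaneously for all $M$, $a$ and $a'$,
$$Q_x\big(\{y\le a':e_j(x)<y\text{ for infinitely many }j\}\big)\le M(a'-a).\tag{4}$$

Given an atom $y$ of $Q_x$, choose rationals $a<y<a'$ with $M(a'-a)<Q_x(\{y\})$. Then $y$ cannot belong to the set in (4). Thus $e_j(x)\ge y$ for all large $j$, which is the claim with $\eta=y-a$. For the second claim, replace $Y$ by $-Y$. $\square$

*Proof of Theorem 2.* Let $\xi_n(x)$ be the supremum distance between the distribution functions of $\nu_{n,x}$ and $Q_{j_n,x}$. Given $N_n(x)=N$, the responses in the cube are $N$ i.i.d. observations from $Q_{j_n,x}$, so (2) applies conditionally.

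*Proof of (i):* Let $x\in V$. If $t_n(x)\ge\alpha$, the coverage is 1. Otherwise Lemma 1(a) gives
$$Q_{j_n,x}(C_n(x))\ge\beta+6/\sqrt N-4\xi_n(x).$$
Take expectations, and use (2) together with $4\sqrt{\pi/2}<6$.

*Proof of (ii):* Within a dyadic unit cube, consider the dyadic cubes whose $\mu$-measure is less than $c$ times their volume. Their union has $\mu$-measure at most $c$, because the maximal ones are disjoint. Consequently $c(x)=\inf_j2^{jd}\mu(V_j(x))>0$ for $\mu$-almost all $x$.

Put $\tau_n=\log_2n$, so that $j_n\le\tau_n$ for large $n$. Since $N_n(x)$ is binomial and $1-e^{-s}\ge s/2$ on $[0,1]$,
$$\mathbb P\{2\xi_n(x)>\tau_n^{-2}\}\le2\,\mathbb E\,e^{-N_n(x)/(2\tau_n^4)}\le2e^{-c(x)nh_n^d/(4\tau_n^4)}.$$
The last bound is summable. Hence, for $\mu$-almost all $x$, almost surely
$$N_n(x)\to\infty\qquad\text{and}\qquad2\xi_n(x)\le j_n^{-2}\ \text{ for all large }n.\tag{5}$$

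Martingale convergence of the distribution functions at rational points shows that $Q_{j,x}\to Q_x$ weakly for $\mu$-almost all $x$. Fix such an $x$, for which Lemma 2 also holds, and fix a data sequence satisfying (5). Then $\nu_{n,x}\to Q_x$ weakly, and so
$$\varepsilon_n=\rho(\nu_{n,x},Q_x)+1/n\to0 .$$
We attach the index $n$ to the quantities of Section 2. We have $t_n\to0$, and $K_n$ is bounded by tightness. Lemma 1(a) and (c) give
$$\limsup_n|C_n(x)|\le\limsup_n\Psi_n(A_n)\le\Delta^*(x).\tag{6}$$

*Proof of (iii):* Keep $x$ and the data sequence fixed, and assume $\Delta^*(x)>0$. Suppose that, for some $\delta>0$, we have $Q_x(C_n(x))\le\beta-\delta$ along a subsequence. All limits below are taken along it.

By Lemma 1(d), eventually $r_n<\varepsilon_n$. By Lemma 1(e), it follows that $Q_x(A_n^{\varepsilon_n})\ge\beta-2\varepsilon_n$. The lengths $\ell_n\le\frac{10}9\Psi_n(A_n)$ are bounded by (6). Thus the intervals $A_n$ stay in a bounded set, and we may assume $u_n\to u$ and $v_n\to v$.

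Every neighborhood of $[u,v]$ eventually contains $A_n^{\varepsilon_n}$. Therefore
$$Q_x([u,v])\ge\beta,\qquad\text{and so}\qquad v-u\ge\Delta^*(x)>0 .$$
Lemma 1(e) now shows that $Q_x(A_n\setminus C_n(x))\to0$.

Take an integer $M>1+10/(v-u)$. By Lemma 1(b) and (5), the point $e=v_n$ satisfies (3) with $j=j_n$ for all large $n$. If $v$ is an atom of $Q_x$, then Lemma 2 and $v_n\to v$ force $v_n\ge v$ eventually. In the same way, if $u$ is an atom, then $u_n\le u$ eventually.

Hence the indicator of $A_n$ converges $Q_x$-almost everywhere to the indicator of $[u,v]$. It follows that
$$\liminf_nQ_x(C_n(x))\ge\lim_nQ_x(A_n)=Q_x([u,v])\ge\beta,$$
which is a contradiction.

*Proof of (iv):* By (iii) and dominated convergence, only the set $\Gamma=\{x:p(x)\ge\beta\}$ contributes to $\limsup_n L_n$. Put $G_n(x)=A_n(x)\cap C_n(x)$, with $G_n(x)=\emptyset$ if $C_n(x)=\mathbb R$. This set consists of at most two intervals, and it is constant on each cube.

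For $\mu$-almost all $x\in\Gamma$, (6) gives $\Psi_n(A_n)\to0$ a.s. Hence $\ell_n\to0$ and $(b_n-\nu_{n,x}(A_n))^+\to0$. Recall that $\sup_{|I|\le s}Q_x(I)\downarrow p(x)$ as $s\downarrow0$, the supremum being over intervals. Together with Lemma 1(a), this yields
$$\liminf_n\nu_{n,x}(G_n(x))\ge\beta,\qquad\limsup_nQ_x(G_n(x))\le p(x)\qquad a.s.\tag{7}$$

Let $g=1/p(X)$ if $X\in\Gamma$, and $g=0$ otherwise. Put $g_j=\mathbb E\{g\mid\mathcal F_j\}$. Then $0\le g\le1/\beta$ and $g_j\to g$ in $L_1$. Using this and (5), we get
$$\begin{aligned}\mathbb E\{g\,Q_X(G_n(X))\}&=\mathbb E\{g_{j_n}Q_X(G_n(X))\}+o(1)\\&=\mathbb E\{g_{j_n}Q_{j_n,X}(G_n(X))\}+o(1)\\&=\mathbb E\{g\,\nu_{n,X}(G_n(X))\}+o(1).\end{aligned}$$
By (7) and Fatou's lemma, the limit inferior of this expression is at least $\beta\,\mathbb Eg$.

For $p\ge\beta$ and $w\ge0$ we have
$$(\beta-w)^+\le\beta(1-w/p)+(w-p)^+ .$$
For $w\le p$ this follows from convexity, and for $w>p$ from $\beta\le p$. Apply it on $\Gamma$ with $w=Q_X(G_n(X))$ and $p=p(X)$. By (7), the mean of the last term tends to zero. Since $G_n\subset C_n$,
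$$\limsup_nL_n\le\beta\mu(\Gamma)-\beta^2\,\mathbb Eg=\beta\,\mathbb E\{(1-\beta/p(X))^+\}.\qquad\square$$

*Proof of Corollary 1.* We have $C_n(x)\subset\tilde C_n(x)$ and $|\tilde C_n(x)|\le\max\{|C_n(x)|,\eta\}$. So only the coverage at points with $\Delta^*(x)=0$ remains to be checked. There the radius tends to $\eta/4$ and eventually exceeds $\varepsilon_n$. Thus $Q_x(\tilde C_n(x))\ge\nu_{n,x}(C_n(x))-\varepsilon_n\ge\beta-\varepsilon_n$ for large $n$. $\square$

*Proof of Corollary 2.* Under the conditions on $k_n$, the nearest neighbor regression estimate for a bounded response converges a.s. at $\mu$-almost all $x$ (Devroye [3]). Apply this to the indicators of $\{Y\le y\}$ for rational $y$. It follows that $\nu'_{n,x}\to Q_x$ weakly a.s., which together with $t_n\to0$ is all that was used for (6). If $Q_x$ has no atoms, the distribution functions converge uniformly, and Lemma 1(a) gives the coverage. $\square$

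*Proof of Theorem 3.* On each cube $V$ of positive measure, put
$$\varepsilon=\Lambda\sqrt d\,h_n+4\xi_n+t_n,$$
with $\varepsilon=\infty$ for an empty cube. Averaging the inequalities of Definition 1 over $V$ gives $\rho(Q_{j_n,x},Q_x)\le\Lambda\sqrt d\,h_n$. Therefore $\varepsilon>\rho(\nu_{n,x},Q_x)$ for all $x\in V$.

By (2), the conditional mean of $\min\{1,4\xi_n+t_n\}$ given $N_n=N$ is at most $17/\sqrt{N+1}$. Also $\mathbb E\{1/(N_n+1)\}\le1/(n\mu(V))$. There are $h_n^{-d}$ cubes, so the Jensen and Cauchy–Schwarz inequalities give
$$\mathbb E\min\{1,\varepsilon\}\le\Lambda\sqrt d\,h_n+17\sum_V\sqrt{\mu(V)/n}=O\big(h_n+(nh_n^d)^{-1/2}\big).$$
By Markov's inequality it suffices to consider $\varepsilon\le\min\{c/4,\alpha/6\}$, and to show that the averages of both errors over $V$ are then at most a constant times $\varepsilon$.

For such $\varepsilon$ we have $1-\alpha/4-\varepsilon\ge(1+b)/2$ and $1-b\ge5\alpha/6$. Thus $R\le1/c+2\varepsilon$, and $K$ is bounded in terms of $c$ and $\alpha$. By Lemma 1(a) and (c), the excess length is at most $2(K+1)\varepsilon$.

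If $r\ge\varepsilon$, the coverage deficit is at most $\varepsilon$ by Lemma 1(d). If $r<\varepsilon$, Lemma 1(e) gives $\ell+2\varepsilon\ge\Delta(Q_x,\beta-c)\ge c$. Hence $\ell\ge c/2$, and
$$(\beta-Q_x(C_n(x)))^+\le2\varepsilon+(1+100/c)\varepsilon+Q_x(A^\varepsilon\setminus A).$$
The average of the last term over $V$ is $Q_{j_n,x}(A^\varepsilon\setminus A)$. By Lemma 1(b), this is at most $2(1+20/c)\varepsilon+4\xi_n$, and $4\xi_n\le\varepsilon$. $\square$

*Proof of Theorem 4.* We use a random regression function that the sample cannot distinguish from noise. This device is familiar from the slow rate theorems in Chapter 7 of [4].

Let $U$ be uniform on $[0,1]$ and independent of $(X,Z)$. Let $\Delta_\delta$ be the optimal length at level $\beta$ for the distribution of $Z+\delta U$. We first choose $Z$ and numbers $\gamma_\delta\in[0,1]$ such that, for $0<\delta\le1/4$,
$$|C|\le\Delta_\delta+\delta^2\quad\text{implies}\quad\int_0^1(\beta-\mathbb P\{Z+\delta w\in C\})^+\,dw\ge\gamma_\delta .\tag{8}$$
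Here $C$ ranges over Borel sets for (i), and over intervals for (ii).

*The noise for (i).* Let $Z=0$ with probability $p$, and let $Z$ be uniform on $[1,2]$ otherwise. Then $\Delta_\delta\le\beta\delta/p$. A set $C$ as in (8) misses $\delta w$ for a set of $w\in[0,1]$ of measure at least $1-\beta/p-\delta$. For these $w$, the coverage is at most $|C|\le2\delta$. So (8) holds with
$$\gamma_\delta=(1-\beta/p-\delta)^+(\beta-2\delta)^+ .$$

*The noise for (ii).* Let $Z$ have mass $q$ at each of the points 0 and 1. Spread mass $\beta-3q/2$ uniformly on $[1/3,2/3]$, and mass $\alpha-q/2$ uniformly on $[0,8/q]$. The interval $[0,1+\delta/2]$ shows that $\Delta_\delta\le1+\delta/2$.

An interval $C$ as in (8) contains both $\delta w$ and $1+\delta w$ only for a set of $w$ of measure at most $1/2+\delta$. Since $|C|\le2$, for all other $w$ the coverage is at most
$$q+(\beta-3q/2)+q/4=\beta-q/4 .$$
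So (8) holds with $\gamma_\delta=(1/2-\delta)q/4$.

In both cases, $\gamma=\lim_{\delta\to0}\gamma_\delta$ is the bound to be proved.

*The function $f$.* We shall choose integers $T_1=2,T_2,\dots$, where $T_{l+1}$ is a multiple of $2T_l$. At level $l$, divide $[0,1]^d$ into $T_l$ equal slabs according to the first coordinate. Let $\varphi_l$ be a continuous function with values in $[0,1]$ that vanishes where the slabs meet and equals 1 outside a set of measure at most $1/T_l$.

Attach independent fair bits to all slabs of all levels, and let $\omega_l(x)$ be the bit of the level $l$ slab containing $x$. Put
$$f_j=\sum_{l\le j}2^{-l}\varphi_l\,\omega_l,\qquad f=\lim_jf_j .$$
The convergence is uniform, so $f$ is continuous.

Suppose $T_1,\dots,T_j$ have been chosen, and put $\delta=2^{-j}$. There are finitely many possibilities for $f_j$. Each of the models $Y=f_j(X)+Z+\delta U$ has a bounded density with compact support. By length consistency, there is an $n_j>n_{j-1}$ (with $n_0=0$) such that in each of these models
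$$\mathbb P\{|C_{n_j}(X)|>\Delta_\delta+\delta^2\}\le1/j .\tag{9}$$
Then choose $T_{j+1}\ge j(n_j+1)^2$.

*The deficit at time $n_j$.* Let $j\ge2$ and $n=n_j$, and give the test point the index $n+1$. Consider the event that $X_1,\dots,X_{n+1}$ lie in distinct slabs of level $j+1$ and that $\varphi_l(X_i)=1$ for all $i\le n+1$ and all $l>j$. Its complement has probability at most
$$\frac{(n+1)^2}{2T_{j+1}}+\frac{2(n+1)}{T_{j+1}}\le\frac2j .$$
On this event, given $f_j$ and all $(X_i,Z_i)$, the differences $f(X_i)-f_j(X_i)$ are independent and uniform on $[0,\delta]$. Let $U_1,U_2,\dots$ be independent copies of $U$. Then the laws of
$$\big(f_j,(X_i,Z_i,f(X_i)-f_j(X_i))_{i\le n+1}\big)\quad\text{and}\quad\big(f_j,(X_i,Z_i,\delta U_i)_{i\le n+1}\big)$$
are within $2/j$ in total variation.

In the model $Y=f(X)+Z$, the coverage deficit at the test point is a $[0,1]$-valued function of the first vector. Evaluate the same function at the second vector. There $U_{n+1}$ is independent of the translated set $C_n(X_{n+1})-f_j(X_{n+1})$. By (8) and (9), the mean of the function is then at least $\gamma_\delta-1/j$.

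Write $L_n(f)$ for the mean deficit in the location model with function $f$. We have shown that
$$\mathbb E\,L_{n_j}(f)\ge\gamma_{2^{-j}}-3/j .$$
Since $0\le L_n\le1$, the reverse Fatou lemma gives $\mathbb E\{\limsup_nL_n(f)\}\ge\gamma$. Hence $\limsup_nL_n(f)\ge\gamma$ for some realization of $f$. $\square$
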